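# A power law for the number of rational cospectral mates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n\ge3$ and take a symmetric $n\times n$ matrix whose upper-triangular entries are independent and uniform on $\{1,\dots,k\}$. We count its integral conjugates under rational orthogonal matrices of denominator at most $L$, up to signed permutations, and let first $k$ and then $L$ tend to infinity. We prove that the limiting count has a power-law tail and determine the exponent exactly in every dimension.

As a consequence, the mean is always finite, while the variance is finite if and only if $n\le29$. The main ingredient is a bound on the number of self-dual $p$-adic lattices preserved by a symmetric matrix. Its exponent is governed by the least total hook length of a partition of $n$.

## 1. Introduction

Two symmetric integer matrices are *rationally cospectral* if a rational orthogonal matrix conjugates one into the other. Van Werde [17] computed the probability that a fixed orthogonal matrix preserves the integrality of a random matrix with large entries. In dimensions two and three he deduced the expected number of such conjugations for every denominator, and these expectations have a finite sum.

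An expectation does not say how the mates are spread over the matrices. Conjugations are strongly correlated, since one congruence can make many of them integral at once. We therefore ask: how often does a random matrix have a large number of rational cospectral mates, and does that number have a variance?

We answer this in the iterated limit used in [17]. The tail is polynomial, and its exponent decreases to one as the dimension grows. The mean thus survives in every dimension, but the variance is lost in dimension thirty.

*Outline.* The main result is stated in Section 1.1 and the local bound behind it in Section 1.2. Section 1.3 discusses earlier work. The proofs are in Sections 2 and 3.

### 1.1. Exact exponent

The *level* of $Q\in O_n(\mathbb Q)$ is the least integer $\ell\ge1$ for which $\ell Q$ is integral. Let $X_k$ be symmetric with independent uniform upper-triangular entries in $\{1,\dots,k\}$, and put
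$$\mathcal M_{k,L}=\frac1{2^nn!}\,\#\{Q\in O_n(\mathbb Q)\text{ of level at most }L:\ Q^\top X_kQ\in\mathbb Z^{n\times n}\}.$$
A fixed non-scalar matrix commutes with $X_k$ with probability $o(1)$ as $k\to\infty$. So, with probability tending to one, $\mathcal M_{k,L}$ is the number of these integral conjugates up to signed permutations, including $X_k$ itself.

For fixed $L$, the count depends on $X_k$ only modulo a fixed integer. It therefore converges in law as $k\to\infty$, and the limits increase with $L$ to the following random variable.

**Definition 1.1.** Let $X_p\in\mathrm{Sym}_n(\mathbb Z_p)$ be independent Haar random matrices, one for each prime. Then $\mathcal M$ is the number of lattices $\Lambda=Q\mathbb Z^n$, with $Q\in O_n(\mathbb Q)$, such that $X_p$ preserves $\Lambda\otimes\mathbb Z_p$ for every $p$.

In particular, $\mathbb E[\mathcal M^s]=\lim_{L}\lim_{k}\mathbb E[\mathcal M_{k,L}^s]$ for $s>0$.

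Let $T_n=n(n+1)/2$, and let $H_n$ be the sum of the first $n$ terms of $1,2,2,3,3,3,4,\dots$. Put $\varepsilon_n=1$ if $n$ equals $\lceil r^2/2\rceil$ or $\lceil r^2/2\rceil-1$ for an integer $r$, and $\varepsilon_n=0$ otherwise.

**Theorem 1.2.** *Let $n\ge3$ and*
$$s_n=\frac{T_n+H_n-3-\varepsilon_n}{T_n-H_n}.$$
*For $s>0$, the moment $\mathbb E[\mathcal M^s]$ is finite if and only if $s<s_n$. Moreover, for every $\eta>0$ there is a constant $C=C(n,\eta)$ with*
$$\frac{x^{-s_n}}{C\log x}\le\mathbb P(\mathcal M>x)\le Cx^{-s_n+\eta}\qquad(x\ge2).$$

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 29 | 30 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $H_n$ | 5 | 8 | 11 | 14 | 18 | 22 | 26 | 30 | 35 | 40 | 148 | 156 |
| $s_n$ | 8 | 7 | 11/2 | 32/7 | 21/5 | 27/7 | 68/19 | 82/25 | 98/31 | 3 | 580/287 | 2 |

**Corollary 1.3.** *Let $n\ge3$. The mean of $\mathcal M$ is finite. Its variance is finite if and only if $n\le29$, and its third moment is finite if and only if $n\le11$. As $n\to\infty$, we have $s_n-1\sim\frac83\sqrt{2/n}$.*

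**Example 1.4.** Let $n=3$ and let $p$ be odd. A matrix that is scalar modulo $p^2$ preserves all $p+1$ lattices $Q\mathbb Z^3$ of level $p$. Such matrices have probability $p^{-10}$, and together with their mates they have probability about $p^{-9}$. Their contribution to the $s$th moment is about $\sum_pp^{s-9}$, which diverges from $s=8$ onwards.

We make no claim about exchanging the limits in $k$ and $L$. The lower bounds do pass to the count with unrestricted level. For instance, the second moment of that count tends to infinity with $k$ when $n\ge30$.

### 1.2. A bound at a single prime

Write $G_p=O_n(\mathbb Q_p)$. For $X\in\mathrm{Sym}_n(\mathbb Q_p)$, let $M_p(X)$ be the number of lattices $g\mathbb Z_p^n$, $g\in G_p$, that $X$ preserves. Let $v$ be the valuation on $\overline{\mathbb Q}_p$ with $v(p)=1$, and put
$$d_m=(T_m-H_m)/2.$$

Consider a separable monic polynomial with roots $\theta_1,\dots,\theta_n$ and discriminant $\Delta$. Let $\mathcal P_r$ be the partition of the roots defined by the relation $v(\theta_i-\theta_j)>r$, and set
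$$D=\int_0^\infty\sum_{c\in\mathcal P_r}d_{|c|}\,dr.$$
For a matrix $X$, the quantities $\Delta$ and $D$ refer to its characteristic polynomial $\chi_X$.

**Theorem 1.5.** *For every $n$ and $p$ there is a constant $C$ such that every $X\in\mathrm{Sym}_n(\mathbb Q_p)$ with separable $\chi_X\in\mathbb Z_p[x]$ satisfies*
$$M_p(X)\le C(1+v(\Delta))^C\,p^{D}.$$
*The exponent $d_n$ is sharp when $n\ge3$ and $p\equiv1\bmod4$ is large in terms of $n$. In that case, for every even $j\geq2$, some $X\in\mathrm{Sym}_n(\mathbb Z_p)$ has all eigenvalue differences of valuation $j$, so that $D=jd_n$, and satisfies $M_p(X)\ge p^{D}/C$.*

### 1.3. Related work

The closest result is [17], whose formulas give $\mathbb E[\mathcal M]=105\zeta(3)/\pi^4$ for $n=3$. Its invariance argument [17, Lemma 2.1] is used in (2.5) below. To our knowledge, neither higher moments nor the finiteness of the mean in general dimension have been established before.

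Wang and Yu [20] showed that an odd square-free discriminant excludes rational mates, and Lvov and Van Werde [11] predicted how often that condition holds. An algorithm that lists the mates, with numerical data, is given in [18]. For graphs, there are deterministic bounds on the number of generalized cospectral mates [14], and results that exclude mates when the dimension grows [19, 21].

The number $M_p(X)$ is an orbital integral for the symmetric pair $(GL_n,O_n)$. Its analogue for Lie algebras is governed by the dimension formula of Kazhdan–Lusztig and Bezrukavnikov [10, 4], and Polák [12] treats a different symmetric pair.

Our tools come from that subject. The upper bound in Theorem 1.5 uses Harish-Chandra descent and the homogeneity argument behind Shalika germs [15]; see [13, 8] for symmetric spaces and [2] for the role of centralizer weights. We obtain uniformity in $p$ by applying Denef's method [6] to fibre products, in the spirit of [1]. Lemma 3.3 is a $p$-adic variant of a codimension formula of Goresky, Kottwitz and MacPherson [9], phrased with the clusters of [7]. What we add is the exact exponent at one prime and the analysis of the product over all primes.

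## 2. Proof of Theorem 1.5

We write $y_+=\max(y,0)$, and $\{y\}$ for the fractional part. Constants in $\ll$ and $\gg$ may depend on $n$ and on auxiliary exponents, but not on $p$.

### 2.1. Partitions and weights

Let $\mu=(\mu_1,\mu_2,\dots)$ be a sequence of nonnegative integers with sum $n$. Define $h(\mu)$ as the sum of $i+j-1$ over the cells $(i,j)$ with $1\le j\le\mu_i$. For a partition this is the total hook length, and it is invariant under conjugation.

Exactly $r$ pairs of positive integers have $i+j-1=r$. Hence $h(\mu)\ge H_n$. Equality holds exactly when, for some $r$, we have $\mu_i\in\{r-i,r-i+1\}$ for $i\le r$ and $\mu_i=0$ for $i>r$. Such a $\mu$ is a partition, which we call *optimal*.

Every partition satisfies
$$T_n-h(\mu)=\sum_{i<j}\mu_j(\mu_i-1).\tag{2.1}$$
Merging two optimal partitions therefore shows that $d_a+d_b\le d_{a+b}$.

**Lemma 2.1.** *Some optimal partition has all its parts of the same parity if and only if $\varepsilon_n=1$. In that case the parts can be taken odd.*

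*Proof.* Fix $r$. Requiring odd parts determines $\mu_1,\dots,\mu_{r-1}$, whose sum is then $\lceil r^2/2\rceil-1$, and leaves $\mu_r\in\{0,1\}$ free. Requiring even parts forces $n=\lfloor r^2/2\rfloor$, which is one of these two values. ∎

A *weight* is a non-increasing vector $\lambda\in(\frac12\mathbb Z)^n$ with $\lambda_{n+1-i}=-\lambda_i$. Put $\sigma_{ij}=\lambda_i+\lambda_j$ and
$$\Phi(\lambda)=\sum_{i<j}(\sigma_{ij})_+-\sum_{i\le j}(\sigma_{ij}-1)_+.$$
Let $m_j$ be the multiplicity of $j/2$ in $\lambda$, and let $\hat\lambda_i=m_{i-1}+m_i$ for $i\ge1$. The sequence $\hat\lambda$ has sum $n$ and determines $\lambda$.

For a partition $\mu$, let $\lambda^\mu$ be the weight obtained by merging the strings $\frac{\mu_i-1}2,\frac{\mu_i-3}2,\dots,\frac{1-\mu_i}2$. Then $\widehat{\lambda^\mu}$ is the conjugate of $\mu$.

**Lemma 2.2.** *We have $\Phi(\lambda)=(T_n-h(\hat\lambda))/2$. In particular $\Phi(\lambda)\le d_n$, with equality exactly when $\lambda=\lambda^\mu$ for an optimal $\mu$.*

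*Proof.* With $\varphi(y)=\min(y_+,1)$,
$$\Phi(\lambda)=\tfrac12\sum_{i,j}\varphi(\sigma_{ij})-\sum_i\big(\tfrac12\varphi(2\lambda_i)+(2\lambda_i-1)_+\big).$$
By the symmetry of $\lambda$, the first term equals
$$\tfrac14\sum_{i,j}\min(|\lambda_i-\lambda_j|,1)=\tfrac14\Big(n^2-\sum_{j\in\mathbb Z}(m_j^2+m_jm_{j+1})\Big)=\tfrac14\Big(n^2-\sum_i\hat\lambda_i^2\Big).$$
The subtracted sum is $\sum_{j\ge1}(j-\frac12)m_j=\frac12\sum_i(i-1)\hat\lambda_i$. Finally, $2h(\hat\lambda)=n+\sum_i\hat\lambda_i^2+2\sum_i(i-1)\hat\lambda_i$. ∎

### 2.2. The upper bound

The induction needs a more general statement. Let $E/\mathbb Q_p$ be a finite extension of degree $e$, and let $V$ be a nondegenerate quadratic space of dimension $n$ over $E$. Let $X$ be self-adjoint with distinct eigenvalues. For an integer $a\ge0$, let $M^a(X)$ count the $\mathcal O_E$-lattices with
$$p^a\Lambda^*\subseteq\Lambda\subseteq p^{-a}\Lambda^*\quad\text{and}\quad p^aX\Lambda\subseteq\Lambda.$$
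Put $\rho(X)=\max_{i\ne j}v(\theta_i-\theta_j)_+$, read as $0$ if $n=1$.

**Proposition 2.3.** *There is a constant $C=C(E,n,a)$ with $M^a(X)\le C(1+\rho(X))^Cp^{eD(X)}$.*

*Proof.* There are finitely many isometry classes of $V$, so we may fix one. We use induction on $n$, the case $n=1$ being clear. After subtracting a scalar and enlarging $a$, we may assume that $\operatorname{tr}X=0$. If $M^a(X)>0$, then $\chi_X$ lies in a fixed compact set.

*Step 1: away from $x^n$.* Let $f_0=\prod P_i^{n_i}\neq x^n$ have degree $n$ and trace zero, where the $P_i$ are distinct monic irreducibles. Then every $n_i<n$. We prove the bound for $\chi_X$ near $f_0$.

Put $P=\prod P_i$. In $E[x]/f_0$, the polynomial $P$ has a root congruent to $x$ modulo nilpotents, and $P'$ is invertible there. By the implicit function theorem, each $f$ near $f_0$ admits a polynomial $s_f$ of degree less than $n$, continuous in $f$, with $P(s_f)\equiv0\bmod f$.

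For $\chi_X=f$, let $S=s_f(X)$. The characteristic polynomial of $S$ is continuous in $f$ and takes finitely many values, so it equals $f_0$ on a small neighbourhood. Thus $S$ splits $V$ orthogonally into spaces $V_i$ of dimension $n_i$ over $E_i=E[x]/P_i$. The form on $V_i$ is the trace of an $E_i$-bilinear form, for which $X|_{V_i}$ is self-adjoint.

Let $\Lambda$ be counted by $M^a(X)$. Since $s_f$ has bounded coefficients, the lattice $\Lambda'=(\prod\mathcal O_{E_i})\Lambda$ satisfies $\Lambda\subseteq\Lambda'\subseteq p^{-a'}\Lambda$ with $a'$ bounded. Hence $\Lambda\mapsto\Lambda'$ has bounded fibres. Moreover, $\Lambda'$ is a direct sum of lattices counted by $M^{a''}(X|_{V_i})$, with $a''$ bounded. Superadditivity of $d_m$ gives $\sum_i[E_i:E]\,D(X|_{V_i})\le D(X)$, so the induction hypothesis yields the bound.

By compactness, the bound holds whenever $\chi_X$ lies in a given compact set of trace-zero polynomials that avoids $x^n$.

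*Step 2: nilpotent orbits.* Let $G=O(V)$, with Lie algebra $\mathfrak g$. Let $\mathfrak q$ be the space of self-adjoint operators and $\mathcal N\subset\mathfrak q$ its nilpotent cone.

If $Z\in\mathcal N$ has Jordan type $\mu$, then $V$ is an orthogonal sum of cyclic blocks. The $i$th block has a basis $w_i,Zw_i,\dots,Z^{\mu_i-1}w_i$ whose Gram matrix is a multiple of the antidiagonal identity. Only the square class of this multiple matters, so $\mathcal N$ consists of finitely many $G$-orbits.

Define $\gamma(t)\in G$ by $\gamma(t)Z^lw_i=t^{2l-\mu_i+1}Z^lw_i$. Then $\gamma(t)Z\gamma(t)^{-1}=t^2Z$.

The centralizer $\mathfrak g_Z$ has no component within a single block, because polynomials in $Z$ are self-adjoint. For $i<j$ it contains one copy of the $Z$-equivariant maps from block $j$ to block $i$. These have $\gamma$-weights $\mu_i-\mu_j,\ \mu_i-\mu_j+2,\dots,\ \mu_i+\mu_j-2$, with sum $\mu_j(\mu_i-1)$. By (2.1), $\gamma(t)$ has determinant $t^{T_n-h(\mu)}$ on $\mathfrak g_Z$.

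The map $Y\mapsto\gamma(t)^{-1}(t^2Y)\gamma(t)$ fixes $Z$. It acts on the tangent space $\mathfrak g/\mathfrak g_Z$ of the orbit through $\gamma(t)^{-1}$, hence with determinant $t^{T_n-h(\mu)}$. Put $(U\phi)(Y)=\phi(p^2Y)$. It follows that $U$ multiplies an invariant integral on the orbit, if one exists, by
$$p^{e(T_n-h(\mu))}\le p^{2ed_n}.\tag{2.2}$$

*Step 3: a recurrence.* We use the following facts from [3, §1]. The orbits in $\mathcal N$ can be ordered so that their initial unions are open. The $G$-coinvariants of the locally constant, compactly supported functions on one orbit are one-dimensional if the orbit has an invariant measure, and zero otherwise.

Coinvariants are right exact. Hence there is a monic polynomial $\Pi$, all of whose roots have the form (2.2), such that $\Pi(U)$ annihilates $C_c^\infty(\mathcal N)_G$.

The lattices with $p^a\Lambda^*\subseteq\Lambda\subseteq p^{-a}\Lambda^*$ form finitely many $G$-orbits. Therefore $M^a(X)=\int_G\phi(gXg^{-1})\,dg$ for a fixed $\phi\in C_c^\infty(\mathfrak q)$. Such integrals converge, since $X$ has a closed orbit and a finite stabilizer.

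We can write $\Pi(U)\phi$ as a finite sum of functions $\psi-g\cdot\psi$ plus a function $\phi'$ that vanishes on $\mathcal N$. The former have zero orbital integrals. The characteristic polynomials on the support of $\phi'$ form a compact set that avoids $x^n$. Hence there is $j_0\ge0$ with the following property: if all eigenvalues of $X'$ have valuation at least $j_0$, then $j\mapsto M^a(p^{2j}X')$ satisfies, for $j\ge0$, the linear recurrence with characteristic polynomial $\Pi$.

Step 1 leaves only those $X$ whose eigenvalues all have valuation at least $j_0$. Write $X=p^{2j}X'$, where the least valuation of an eigenvalue of $X'$ lies in $[j_0,j_0+2)$. The recurrence gives
$$M^a(X)\le C(1+j)^{\deg\Pi}\,p^{2jed_n}\max_{i<\deg\Pi}M^a(p^{2i}X').$$
Step 1 applies to the matrices in the maximum. Since $D(X)=D(X')+2jd_n$ and $j\le\rho(X)$, the proposition follows. ∎

The case $E=\mathbb Q_p$, $a=0$ gives the upper bound in Theorem 1.5.

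### 2.3. Two counting formulas

Suppose that $\chi_Y=f$ is separable, and put $K=\mathbb Q_p[x]/f$. Then $\mathbb Q_p^n\cong K$, with the form $\operatorname{Tr}(\alpha yz)$ for some $\alpha\in K^\times$. The class of $\alpha$ in $K^\times/K^{\times2}$ determines the orbit $[Y]$, and the stabilizer is $G_Y=\{y\in K:y^2=1\}$. So both $|G_Y|$ and the number of orbits over $f$ are bounded in terms of $n$.

Give $O_n(\mathbb Z_p)$ volume one, and let $df$ be Haar measure on the coefficients of $f$. The Weyl integration formula (compare [13]) reads
$$\int\phi(X)\,dX=\gamma_p\int\sum_{[Y]:\,\chi_Y=f}\frac1{|G_Y|}\int_{G_p}\phi(gYg^{-1})\,dg\,df.\tag{2.3}$$
There is no Jacobian factor here. Indeed, over $\overline{\mathbb Q}_p$ the maps $(g,\theta)\mapsto g\operatorname{diag}(\theta)g^{-1}$ and $\theta\mapsto f$ both have Jacobian $\pm\prod_{i<j}(\theta_i-\theta_j)$. This also shows that $\gamma_p=|O_n(\mathbb F_p)|p^{-\binom n2}$ for odd $p$, so $1\ll\gamma_p\ll1$.

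In particular, for conjugation-invariant $\psi\ge0$,
$$\mathbb E[\psi(X_p)]=\gamma_p\int\sum_{[Y]:\,\chi_Y=f}\frac{M_p(Y)\psi(Y)}{|G_Y|}\,df.\tag{2.4}$$

We also note that $M_p(Y)\le1$ when $\mathbb Z_p[Y]=\mathcal O_K$. Indeed, any two invariant lattices are then $\Lambda$ and $\mathfrak a\Lambda$ for a fractional ideal $\mathfrak a$, and if both are self-dual then $\mathfrak a=\mathfrak a^{-1}$.

Now let $p$ be odd and $n\ge3$. Call $\Lambda$ a *vertex lattice* if $p\Lambda^*\subseteq\Lambda\subseteq\Lambda^*$. We use the following standard facts about the building of $G_p$ [5, 16].

- Every vertex lattice has a *position*, which is a weight $\lambda$ with the following property. For some basis $(w_i)$ of $\mathbb Z_p^n$, made of hyperbolic pairs $w_i,w_{n+1-i}$ and an anisotropic part on which $\lambda$ vanishes, we have $\Lambda=\bigoplus p^{\lceil\lambda_i\rceil}\mathbb Z_pw_i$ and $\Lambda^*=\bigoplus p^{\lfloor\lambda_i\rfloor}\mathbb Z_pw_i$.
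- The lattices in position $\lambda$ form one $O_n(\mathbb Z_p)$-orbit, if there are any. Its size is $p^{\sum_{i<j}\lceil\sigma_{ij}\rceil_+}$ up to factors bounded in terms of $n$. The exponent counts the affine roots that are nonnegative at the origin and negative at $\lambda$.
- Every position occurs when $p\equiv1\bmod4$. Lattices in integral position lie in $G_p\mathbb Z_p^n$.

The matrix $(w_a^\top X_pw_b)$ is again Haar distributed. For $j\in\mathbb Z$, the inclusion $p^jX_p\Lambda\subseteq\Lambda$ says that its $(a,b)$ entry has valuation at least $-j-\sigma_{ab}$. By the symmetry of $\lambda$,
$$\mathbb P(p^jX_p\Lambda\subseteq\Lambda)=p^{-\sum_{a\le b}\lceil\sigma_{ab}-j\rceil_+}.\tag{2.5}$$

### 2.4. Sharpness

The next proposition gives the remaining claim of Theorem 1.5.

**Proposition 2.4.** *Let $n\ge3$, and let $p\equiv1\bmod4$ be large in terms of $n$. Let $j\ge2$ be even, or let $j=1$ and $\varepsilon_n=1$. There is $c_0=c_0(n)>0$ such that, with probability at least $c_0\,p^{-j(T_n-1-d_n)}$, all eigenvalue differences of $X_p$ have valuation $j$ and $M_p(X_p)\ge c_0\,p^{jd_n}$.*

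*Proof.* Take an optimal $\mu$, with odd parts if $j=1$. The weight $j\lambda^\mu$ is integral. By (2.5) and Lemma 2.2, the expected number of lattices in this position that are preserved by $p^jX_p$ is $\gg p^{jd_n}$.

Condition on $p^jX_p$ preserving one such lattice, and grade $\mathbb F_p^n$ by $\lambda^\mu$. Then $X_p\bmod p$ is uniform on the self-adjoint operators that raise the degree by at most one.

The discriminant is a nonzero polynomial on this space. To see this, split the graded space over $\overline{\mathbb F}_p$ into orthogonal strings of lengths $\mu_i$ with antidiagonal Gram matrices. On each string take the cyclic shift, which is self-adjoint with characteristic polynomial $x^{\mu_i}-1$, and add a generic scalar. The result has distinct eigenvalues. Hence $p\nmid\Delta$ with conditional probability at least $1-n^2/p$, and so
$$\mathbb E\big[M_p(p^jX_p)\,\mathbf 1\{p\nmid\Delta\}\big]\ge2c_0\,p^{jd_n}$$
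for some $c_0>0$.

Let $\mathcal Y$ be the set of $Y\in\mathrm{Sym}_n(\mathbb Q_p)$ with integral $\chi_Y$, unit discriminant and $M_p(p^jY)\ge c_0p^{jd_n}$. The last display gives $\mathbb E[M_p(p^jX_p)\mathbf 1_{\mathcal Y}(X_p)]\ge c_0p^{jd_n}$. On $\mathcal Y$ we have $M_p(Y)\le1$. Scaling the roots by $p^j$ scales $df$ by $p^{-jT_n}$. Two applications of (2.4) therefore yield
$$\mathbb P(X_p\in p^j\mathcal Y)=p^{-jT_n}\gamma_p\int\sum_{[Y]\subset\mathcal Y,\ \chi_Y=f}\frac{M_p(p^jY)}{|G_Y|}\,df\ \ge\ c_0\,p^{-jT_n+jd_n}.$$
The scalar translates $a+p^j\mathcal Y$ with $0\le a<p^j$ are disjoint, have equal probability, and all satisfy the required conditions. ∎

## 3. Proofs of Theorem 1.2 and Corollary 1.3

Throughout, $n\ge3$ and $M_p=M_p(X_p)$. Put
$$t_n=s_n+1=\frac{T_n-1-(1+\varepsilon_n)/2}{d_n}.$$

### 3.1. The lower bound

In high dimension, a lattice that is locally isometric to $\mathbb Z^n$ need not be globally isometric to it. An averaging argument shows that this costs only a constant.

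**Lemma 3.1.** *There is $C=C(n)$ such that, for every finite set $\mathcal S$ of primes and every $x>0$,*
$$\mathbb P(\mathcal M>x)\ge\tfrac12\,\mathbb P\Big(\prod_{p\in\mathcal S}M_p\ge Cx\Big).$$

*Proof.* The group $\Gamma=O_n(\mathbb Z[1/\mathcal S])$ is discrete in $G=\prod_{p\in\mathcal S}G_p$. Its covolume is at most the number $\kappa_n$ of isometry classes of positive definite unimodular lattices of rank $n$.

Let $\phi$ be the indicator of $\prod_{p\in\mathcal S}\mathrm{Sym}_n(\mathbb Z_p)$. Put $m(Y)=\sum_{\gamma\in\Gamma}\phi(\gamma Y\gamma^{-1})$ and $M(Y)=\prod_{p\in\mathcal S}M_p(Y_p)$. For $X=(X_p)_{p\in\mathcal S}$ we have $m(X)\le2^nn!\,\mathcal M$.

Write $Y^g=gYg^{-1}$. Unfolding gives, for $y>0$,
$$\int_G\phi(Y^g)\mathbf 1\{m(Y^g)>y\}\,dg=\int_{\Gamma\backslash G}m(Y^g)\mathbf 1\{m(Y^g)>y\}\,dg\ \ge\ M(Y)-y\kappa_n.$$
If $M(Y)\ge2y\kappa_n$, the right side is at least $\frac12M(Y)=\frac12\int_G\phi(Y^g)\,dg$. Integrating over orbits with (2.3) yields $\mathbb P(m(X)>y)\ge\frac12\mathbb P(M(X)\ge2y\kappa_n)$. Take $y=2^nn!\,x$. ∎

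Let $j=2-\varepsilon_n$. For large $x$, define $z$ by $c_0z^{jd_n}=Cx$, and let $\mathcal S$ consist of the primes $p\equiv1\bmod4$ in $[z,2z]$. The events of Proposition 2.4 at these primes are independent, and $|\mathcal S|\gg z/\log z$. Since $j(T_n-1-d_n)-1=jd_ns_n>0$, Lemma 3.1 gives
$$\mathbb P(\mathcal M>x)\gg\frac{z^{1-j(T_n-1-d_n)}}{\log z}\gg\frac{x^{-s_n}}{\log x}.\tag{3.1}$$
In particular, $\mathbb E[\mathcal M^{s_n}]=\infty$.

### 3.2. Uniformity in the prime

The constant in Theorem 1.5 depends on $p$. We now remove that dependence in an averaged sense.

Let $F_p(f)$ be the density of $\chi_{X_p}$ with respect to $df$. By (2.4), we have $M_p(Y)\ll F_p(\chi_Y)$, and $F_p$ satisfies the bound of Theorem 1.5. Write $\nu=v(\Delta)$. From now on, integrals in $f$ run over monic polynomials in $\mathbb Z_p[x]$.

**Lemma 3.2.** *For every $\epsilon>0$ and every integer $u\ge1$,*
$$\sup_p\int\big(F_p\,p^{-D-\epsilon\nu}\big)^u\,df<\infty.$$

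*Proof.* We first express $D$ through ideals. For $2\le m\le n$, consider
$$\prod_{i_1,\dots,i_m\text{ distinct}}\ \sum_{l=2}^mz_l(\theta_{i_l}-\theta_{i_1}).$$
Its coefficients in the variables $z_l$ are integer polynomials in the coefficients of $f$, and they generate an ideal $\mathfrak a_m$. By Gauss's lemma,
$$v(\mathfrak a_m(f))=m!\int_0^\infty\sum_{c\in\mathcal P_r}\binom{|c|}m\,dr.$$
On $\{0,\dots,n\}$, the function $i\mapsto d_i$ is a linear combination of the $\binom im$ with $m\ge2$. Hence $D+\epsilon\nu$ is a fixed real linear combination of the $v(\mathfrak a_m)$.

Let $\mathcal Z$ be the $\mathbb Z$-scheme of $u$-tuples of symmetric matrices with a common characteristic polynomial. Its open part $\mathcal U=\{\Delta\ne0\}$ is smooth over $\mathbb Q$, say of dimension $q$. The product of $df$ with the $u$ fibre forms $dX/df$ is a nowhere vanishing top form $\omega$ on $\mathcal U$. By Fubini, the integral in the lemma equals
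$$\int_{\mathcal Z(\mathbb Z_p)\cap\,\mathcal U(\mathbb Q_p)}p^{-u(D+\epsilon\nu)}\,|\omega|.$$

Choose a projective resolution of the closure of $\mathcal U$ over $\mathbb Q$ that is an isomorphism over $\mathcal U$, has a simple normal crossings boundary $\bigcup E_i$, and makes every $\mathfrak a_m$ invertible. It has good reduction at all but finitely many primes.

At a good prime, consider the residue disc of an $\mathbb F_p$-point that lies on exactly the divisors $E_i$ with $i\in I$. In local coordinates the integrand there is $\prod_{i\in I}|y_i|^{a_i-1}$, where the real numbers $a_i$ do not depend on $p$. By Theorem 1.5 the whole integral is finite for each $p$, so $a_i>0$ for $i\in I$. The disc therefore contributes
$$p^{-q}\prod_{i\in I}\frac{p-1}{p^{a_i}-1}\ll p^{|I|-q}.$$
There are $O(p^{q-|I|})$ such discs for each $I$. The finitely many remaining primes give finite integrals. ∎

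### 3.3. Strata of characteristic polynomials

Fix an étale $\mathbb Q_p$-algebra $K$ of degree $n$, a numbering of its homomorphisms to $\overline{\mathbb Q}_p$, and finite numbers $r_{ij}$. The associated *stratum* $\Sigma$ is the set of characteristic polynomials of those $\theta\in\mathcal O_K$ whose conjugates satisfy $v(\theta_i-\theta_j)=r_{ij}$. We consider only nonempty strata.

The strata cover all separable polynomials, and $D$ and $\nu$ are constant on each. The number of algebras $K$ is bounded uniformly in $p$, and $r_{ij}\in\frac1{n!}\mathbb Z$. Hence $O((1+\nu)^{n^2})$ strata have a given $\nu$.

Call a stratum *maximal* if $\mathbb Z_p[\theta]=\mathcal O_K$. On maximal strata $M_p=1$, and on all others $\nu\ge2$.

A *cluster* is a block of size at least two in some $\mathcal P_r$, or the *top* cluster consisting of all roots. A cluster $c$ has depth $\rho_c=\min_{i\neq j\in c}r_{ij}$. Its $k_c\ge2$ *children* are the blocks of $\mathcal P_{\rho_c}$ inside it. Let $\delta_c$ be $\rho_c$ minus the depth of the parent of $c$, with $\delta_c=\rho_c$ for the top cluster. Then
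$$D=\sum_cd_{|c|}\delta_c,\qquad\nu=\sum_c|c|(|c|-1)\delta_c.$$
Put $A=\sum_c(T_{|c|}-1)\delta_c$, so that $(\frac12+\frac1n)\nu\le A\le\nu$.

Suppose that $p>n$. The inertia group permutes the clusters. For an orbit $O$ of $o$ clusters, each of depth $\rho$ and with $k$ children, define
$$\xi_O=R(k,o\rho)+\frac{(k-1)(o-1)}2,\qquad\text{where}\quad R(k,\tau)=\sum_{i=2}^k\{-i\tau\}.$$
Set $\xi=\sum_O\xi_O$. For $p\le n$, set $\xi=0$.

**Lemma 3.3.** *The measure of a stratum is at most $p^{-A-\xi}$.*

*Proof.* The $\theta\in\mathcal O_K$ with $v(\theta_i-\theta_j)\ge r_{ij}$ form a lattice $\Lambda$. Let $\kappa$ be the valuation of the determinant of the matrix of conjugates of a basis of $\Lambda$. In this basis, the map $\theta\mapsto\chi_\theta$ has Jacobian of valuation $\kappa+\nu/2$ over $\Sigma$. Since $A=\nu/2+\sum_c(k_c-1)\rho_c$, it suffices to prove
$$\kappa\ge\sum_c(k_c-1)\rho_c+\xi.$$

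Within each cluster $c$, join representatives of the children by $k_c-1$ edges. Together these edges form a spanning tree on the roots. Taking differences of rows along the tree proves the inequality with $\xi$ omitted. This settles the case $p\le n$.

For $p>n$, work over the maximal unramified extension $E_0$ of $\mathbb Q_p$. View $y\in\Lambda$ as an inertia-equivariant function on the roots. It is the sum of its mean and of functions $y^c$ supported on the clusters $c$. Here $y^c$ equals, on a child $c'$, the mean of $y$ over $c'$ minus its mean over $c$. The mean of $y$ is integral, and $v(y^c)\ge\rho_c$, where the valuation of a function is the minimum over its values.

Fix an orbit $O$ and a cluster $c\in O$. The stabilizer of $c$ has a fixed field $E$ of degree $o$ over $E_0$, with a uniformizer $\pi$ of valuation $1/o$. Take $\theta$ as in the definition of $\Sigma$, and put $z=\theta^c$ and $P(x)=\prod_{c'}(x-z(c'))$. Consider the functions on the children given by
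$$u_i(c')=\frac{z(c')^{k-i}}{|c'|\,P'(z(c'))},\qquad2\le i\le k.$$
They are equivariant under the stabilizer of $c$, and they have mean zero by Lagrange interpolation. The values of $z$ have valuation at least $\rho$, and their differences have valuation exactly $\rho$. Vandermonde's determinant therefore gives
$$v\Big(\sum_i\alpha_iu_i\Big)=\min_i\big(v(\alpha_i)+(1-i)\rho\big).$$

So the $u_i$ form an $E$-basis of the equivariant functions of mean zero. Every $y^c$ lies in the $\mathcal O_{E_0}$-span of the functions $\pi^{\lceil io\rho\rceil+j}u_i$ with $0\le j<o$. These have valuations $\rho+(\{-io\rho\}+j)/o$, whose sum is $o(k-1)\rho+\xi_O$.

Extend these functions equivariantly over $O$, do the same for every orbit, and adjoin the constant function. We obtain $n$ vectors whose span contains $\Lambda$. The valuation of their determinant is at least the sum of their valuations, which proves the inequality. ∎

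Put $g(m)=T_m-1-t_nd_m$. Then
$$g(2)=2,\qquad g(m)\ge1\quad(3\le m<n),\qquad g(n)=(1+\varepsilon_n)/2.\tag{3.2}$$
The middle claim is proved in the Appendix. In particular, the number $e=A+\xi-t_nD$ is nonnegative on every stratum.

**Lemma 3.4.** *Let $p>n$. Every non-maximal stratum has $e\ge1$, except possibly in these two cases:*

*(a) $\varepsilon_n=0$ and all $r_{ij}=1$;*

*(b) $n=3$ and all $r_{ij}=1/2$.*

*Proof.* We have $e=\sum_Oe_O$, where $e_O=g(|c|)\,o\delta_c+\xi_O\ge0$ for $c\in O$.

Let $b$ be the denominator of $o\rho_c$, and choose $\beta$ with $v(\beta)=\rho_c$. The residues of $\theta^c/\beta$ distinguish the children of $c$. The stabilizer of $c$ multiplies these residues by a character of order $b$. So it permutes the children in orbits of size $b$, apart from at most one fixed child. In particular $k_c\ge b$.

Let $\tau>0$ have denominator $b\le k$. Summing over full periods gives:

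1. $R(k,\tau)\ge(b-1)/2$ if $k>b$, and $R(b,\tau)=(b-1)/2-\{-\tau\}$.
2. $R(k,\tau)\ge1$ if $k\ge5$ and $b\ge2$.
3. $\tau+R(k,\tau)\ge1$, except that it equals $1/2$ for $(k,\tau)=(2,\frac12)$ and $2/3$ for $(k,\tau)=(3,\frac13)$.

Let $\delta$ be the depth of the top cluster and $b_0$ its denominator.

*Case 1: the top cluster is the only cluster.* Then $e=g(n)\delta+R(n,\delta)$. If $\delta=0$, the stratum is maximal. If $\delta$ is a positive integer, then $e\ge1$ outside case (a).

Suppose that $\delta\notin\mathbb Z$. For $n\ge5$ use fact 2. For $n=4$ use fact 3 and $g(4)=1$. For $n=3$ we have $e=\delta/2+\{-2\delta\}+\{-3\delta\}$, which is below one only for $\delta=1/2$ and $\delta=1/3$. The first is case (b). In the second, $\nu=2$ and $K$ is ramified, so the stratum is maximal.

In the remaining cases, let $c$ be a child of the top cluster with $|c|\ge2$. Its orbit $O$ has size $o\in\{1,b_0\}$.

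*Case 2: $o=b_0$.* Put $\tau=o\delta_c$, so that $\tau\equiv o\rho_c\bmod1$. Then
$$e_O\ge g(|c|)\tau+R(k_c,\tau)+(o-1)/2.$$
By fact 3 we have $e_O\ge1/2$. We even have $e_O\ge1$ unless $o=1$ and $(k_c,\tau)$ is one of the two exceptional pairs.

In the exceptional situation, $\delta$ is an integer and inertia permutes the children of $c$ transitively. If these children are clusters, their orbit contributes at least a further $1/2$. If $|c|=2$, then $e_O=1$ because $g(2)=2$.

This leaves $|c|=3$ and $\delta_c=1/3$. A further $1/2$ is then contributed by the top cluster if $\delta\ge1$, and by any other child of it that is a cluster. If neither occurs, then $\nu=2$ and $K$ is ramified, so the stratum is maximal.

*Case 3: $o=1<b_0$.* The top cluster has more than $b_0$ children, so it contributes at least $(b_0-1)/2$ by fact 1. This suffices if $b_0\ge3$. If $b_0=2$, then
$$e_O\ge\delta_c+\{-2\rho_c\}\ge\tfrac12\big(\lceil2\rho_c\rceil-2\delta\big)\ge\tfrac12.\qquad∎$$

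For the two exceptions we estimate the probability of the stratum instead of its measure.

**Lemma 3.5.** *Let $p>n$. In case (a), $\mathbb P(\chi_{X_p}\in\Sigma)\ll p^{1/2-T_n+d_n}$. In case (b), $\mathbb P(\chi_{X_p}\in\Sigma)\ll p^{-3}$.*

*Proof.* (a) We have $X_p=a+pY$ for some $a\in\{0,\dots,p-1\}$, where $Y$ generates the maximal order of an unramified algebra $K=\prod K_i$. The form on $K_i$ is $\operatorname{Tr}(\alpha_iyz)$, and we may rescale so that $v(\alpha_i)\in\{0,1\}$. Then $\mathcal O_K$ is a vertex lattice preserved by $Y$.

Take a union bound over $a$ and over all vertex lattices, and use (2.5) with $j=-1$. The probability is $\ll p\sum_\lambda p^{\Psi(\lambda)}$, where
$$\Psi(\lambda)=\sum_{i<j}\lceil\sigma_{ij}\rceil_+-\sum_{i\le j}\lceil\sigma_{ij}+1\rceil_+=\Phi(\lambda)-T_n-\tfrac12\#\{i<j:\sigma_{ij}=\tfrac12\}.$$
The second equality holds because the $\sigma_{ij}$ are symmetric about zero, and only those with $i<j$ can be non-integral.

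Suppose that $\Phi(\lambda)=d_n$. Then $\lambda=\lambda^\mu$ for an optimal $\mu$, which has parts of both parities by Lemma 2.1. So $0$ and $\frac12$ are both entries of $\lambda$, and the last count is positive. Thus $\Psi\le d_n-T_n-\frac12$ for every weight. Also $\Psi\le-(T_n+h(\hat\lambda))/2$ by Lemma 2.2, and $O(h^n)$ weights have $h(\hat\lambda)=h$. The sum over $\lambda$ is therefore $\ll p^{d_n-T_n-1/2}$.

(b) For some $a\in\{0,\dots,p-1\}$, the reduction $Z$ of $X_p-a$ is nilpotent and $p^2\mid\det(X_p-a)$. If $Z$ has rank at most one, it is a multiple of $ww^\top$ with $w$ isotropic, which leaves $O(p^2)$ choices. There are $O(p^3)$ choices of rank two. For each of those the determinant has nonzero gradient, so the condition modulo $p^2$ has conditional probability $1/p$. The total is $\ll p\cdot p^{-6}\cdot p^2$. ∎

### 3.4. Proof of Theorem 1.2

Fix $0<s<s_n$, and put $t=s+1$ and $\zeta=1-t/t_n>0$. Since $M_p\ll F_p(\chi_{X_p})$,
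$$\mathbb E[M_p^s]-1\ll\sum_{\Sigma\text{ non-maximal}}\int_\Sigma F_p^t\,df.$$
Let $\epsilon>0$ be small, and split each stratum according to whether $F_p\le p^{D+2\epsilon\nu}$.

Where this inequality fails, we have, for any integer $u>t$,
$$F_p^t\le\big(F_p\,p^{-D-\epsilon\nu}\big)^u\,p^{tD+t\epsilon\nu-(u-t)\epsilon\nu}.$$
Since $tD\le A\le\nu$, Lemma 3.2 with $u$ large shows that this part contributes $\ll p^{-2\nu}$.

Where the inequality holds, Lemma 3.3 bounds the contribution by $p^{-(A+\xi-tD)+2t\epsilon\nu}$. Moreover,
$$A+\xi-tD=(1-\zeta)e+\zeta(A+\xi).$$
This is always at least $\zeta\nu/2$, which makes the sum over strata converge for every $p$ when $\epsilon$ is small. Outside cases (a) and (b), and for $p>n$, Lemma 3.4 improves the bound to $1+\zeta(A-1)\ge1+\zeta\nu/n$.

In cases (a) and (b), we instead bound this part by $\mathbb P(\chi_{X_p}\in\Sigma)\,p^{s(D+2\epsilon\nu)}$. There are boundedly many such strata, and $\nu$ is bounded on them. By Lemma 3.5, their contributions are
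$$\ll p^{-(T_n-1/2-td_n)+O(\epsilon)}\qquad\text{and}\qquad\ll p^{-(3-s/4)+O(\epsilon)},$$
respectively. In case (a) we have $t<(T_n-\frac32)/d_n$, and in case (b) we have $s<8$. So both exponents are below $-1$ for small $\epsilon$.

Summing over the strata gives $\mathbb E[M_p^s]\le1+Cp^{-1-\eta'}$, with $C$ and $\eta'>0$ independent of $p$. A lattice is determined by its localizations, so $\mathcal M\le\prod_pM_p$. By independence,
$$\mathbb E[\mathcal M^s]\le\prod_p\mathbb E[M_p^s]<\infty.$$
Markov's inequality gives the upper bound on the tail, and (3.1) gives the remaining claims. ∎

### 3.5. Proof of Corollary 1.3

We have $s_n-1=(2H_n-3-\varepsilon_n)/(T_n-H_n)>0$, so the mean is finite. The sequence $s_n$ is non-increasing by the Appendix, and the table shows that
$$s_{11}>3=s_{12},\qquad s_{29}>2=s_{30}.$$
The asymptotic formula follows from $H_n\sim\frac{2\sqrt2}3n^{3/2}$ and $T_n\sim n^2/2$. ∎

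**Remark 3.6.** No single prime causes the divergence at $s=s_n$. By (3.2), we have $A-t_nD\ge\frac12\sum_c\delta_c\gg\nu$. So Theorem 1.5 and Lemma 3.3 give $\mathbb E[M_p^{s_n}]<\infty$ for every $p$. In dimension thirty, the variance is infinite only because $\sum_p1/p$ diverges.

## Appendix. Details for (3.2)

Put $\alpha_m=(T_m-2)/d_m$ and $\beta_m=(T_m-\frac32)/d_m$, so that $\alpha_m\le t_m\le\beta_m$. We show that $t_{m+1}\le\alpha_m$ for all $m\ge3$. This implies that $t_m$ is non-increasing, and that $t_n\le\alpha_m$ for $3\le m<n$. The latter is the inequality $g(m)\ge1$.

For $m=3$ we have $t_4=8=\alpha_3$. For $m\ge4$ we prove $\beta_{m+1}\le\alpha_m$. When $m=4,\dots,9$, the pairs $(\beta_{m+1},\alpha_m)$ are
$$\big(\tfrac{27}4,8\big),\ \big(\tfrac{39}7,\tfrac{13}2\big),\ \big(\tfrac{53}{10},\tfrac{38}7\big),\ \big(\tfrac{69}{14},\tfrac{26}5\big),\ \big(\tfrac{87}{19},\tfrac{34}7\big),\ \big(\tfrac{107}{25},\tfrac{86}{19}\big).$$

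For $m\ge10$, put $a=H_{m+1}-H_m\ge5$. The inequality is then equivalent to
$$(2a+1)(T_m-2)\le(2m+3)(H_m-2).$$
The terms of $1,2,2,3,\dots$ that are smaller than $a$ have mean $(2a-1)/3$, so $H_m\ge m(2a-1)/3$. Also $T_m\le m(2m+3)/4$. It therefore suffices that $m(2a-7)\ge24$, which holds.
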